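# A SHORT PROOF FOR THE SECOND ORDER STOCHASTIC DOMINATING SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

For return series with $m$ equally weighted observations, Kuosmanen (2001, Theorem 3) characterizes *Second order Stochastic Dominance* (SSD) as follows: $y$ dominates $y_0$ if and only if $y\ge y_0W$ for some doubly stochastic matrix $W$ and $y$ is not a permutation of $y_0$. We give a short, self-contained proof that allows ties and unequal means. The matrix comes from using the induction hypothesis twice, with one averaging of the last two coordinates in between. No pivot index, extreme point, separating hyperplane or minimizer is needed. We also derive the first order characterization and the first and second order efficiency tests, the last under the original assumption that $y_0$ has no ties. A counterexample shows that the third order characterization stated in the same paper is false.

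**Key Words**
Stochastic Dominance, Majorization, Doubly Stochastic Matrices, Diversification

**JEL Classification**: D81, G11, C61

## 1. Introduction

The link between reducing dispersion and averaging goes back to Muirhead (1903) and Hardy, Littlewood, and Pólya (1929, 1934). It entered the theory of *Stochastic Dominance* (SD) through the mean preserving spreads of Rothschild and Stiglitz (1970). Kuosmanen (2001, 2004) applied it to diversification. His central theorem describes the series that dominate a given one by SSD without ranking them, so that efficiency against all diversified portfolios can be tested by one linear program. Mathematically, this theorem is the weak majorization form of the Hardy–Littlewood–Pólya theorem (see Marshall, Olkin, and Arnold, 2011).

The difficulty lies in producing the doubly stochastic matrix, and the existing proofs fall broadly into three groups. The first uses convex geometry. Kuosmanen (2001) represents a polyhedron by its extreme points, leaving it to the reader to check that his list of them is complete. Rado (1952) uses a separating hyperplane, and Armbruster (2016) uses Farkas' lemma. The second group constructs couplings of general distributions. Gozlan and Juillet (2020) minimize a quadratic cost and apply an exchange argument, while Jourdain and Margheriti (2020) match the positive and negative parts of a difference of quantile functions.

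The third group is the most elementary and the closest to this paper. It averages two coordinates at a time. Hardy, Littlewood, and Pólya (1934) select the pair from the signs of the differences between the two ranked vectors. They check that the ranking and the cumulative sum inequalities survive, and count the remaining discrepancies. The textbook induction on the dimension (Bhatia, 1997; recently Garcia *et al.*, 2026, Theorem 4.2) locates a pivot index at which one target value falls between two consecutive coordinates. It then re-establishes the inequalities separately on each side of the pivot. Both arguments are written for equal means, and one more step adapts them to SSD. Chong (1976) gives an induction principle that covers weak majorization.

We keep the classical averaging step but remove the choice of the pair, and with it the verification that the choice entails. We always average the *last two* coordinates. A first use of the induction hypothesis makes this possible, and a second use repairs the one coordinate that it may spoil, much as in insertion sort. Only one cumulative sum has to be computed, and unequal means need no separate treatment. This arrangement of the induction is our contribution, and we are not aware of an earlier appearance of it. The theorem, the averaging step and the two short estimates (3) and (4) below are classical.

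Section 2 fixes the notation. Section 3 treats the dominating sets, with the main proof in Section 3.2. Section 4 deduces the efficiency tests, Section 5 works through an example, and Section 6 concludes.

## 2. Preliminaries

A return series is a row vector $y\in\mathbb R^m$ with empirical distribution function $G_y(t)=\#\{i: y_i\le t\}/m$. The evaluated portfolio has the series $y_0$. We write $x$ and $x_0$ for $y$ and $y_0$ ranked in ascending order. A prime denotes a cumulative sum, as in $x'_k=x_1+\dots+x_k$. Inequalities between vectors hold coordinate by coordinate, and $u_+=\max(u,0)$.

A matrix is *doubly stochastic* if its entries are nonnegative and every row and column sums to one. Permutation matrices are doubly stochastic, and so are products and convex combinations of doubly stochastic matrices. The set of all permutations of $y_0$ is denoted by $\{y_0P\}$.

Integrating $G_y$ once and twice gives

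$$S_y(t)\equiv m\int_{-\infty}^tG_y(u)\,du=\sum_i(t-y_i)_+,\qquad R_y(t)\equiv2\int_{-\infty}^tS_y(u)\,du=\sum_i(t-y_i)_+^2 .$$

The definition of First, Second, and Third order SD in Kuosmanen (2001) therefore reads as follows.

**Definition 1:** The series $y$ *dominates* $y_0$ by FSD, written $yD_1y_0$, if $G_y(t)\le G_{y_0}(t)$ for all real $t$, with strict inequality for some $t$. Dominance by SSD ($yD_2y_0$) and by TSD ($yD_3y_0$) is defined in the same way, with $S$ and $R$ respectively in place of $G$.

The right derivative of $S_y$ is $mG_y$, and the jumps of $mG_y$ count how often each return occurs. Hence

$$S_y=S_{y_0}\iff G_y=G_{y_0}\iff y\in\{y_0P\}.\tag{1}$$

**Definition 2:** An *averaging step* replaces two neighbouring coordinates $(p,q)$ of a vector by $\big(\alpha p+(1-\alpha)q,\ (1-\alpha)p+\alpha q\big)$, where $0\le\alpha\le1$.

Such a step preserves the sum of the coordinates, and it can move $q$ to any value between $p$ and $q$. It multiplies the vector by the doubly stochastic matrix $\alpha I+(1-\alpha)P$, where $P$ swaps the two coordinates.

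## 3. SD Dominating Sets

### *3.1 FSD*

We include the standard first order argument for completeness. Section 3.2 does not depend on it.

**Definition 3:** $\Delta_1(0)\equiv\{y\in\mathbb R^m \mid y\ge y_0P\text{ for some permutation matrix }P\}\setminus\{y_0P\}$.

**Theorem 1** (Kuosmanen, 2001, Theorem 2): For all $y,y_0\in\mathbb R^m$, $\ yD_1y_0\iff y\in\Delta_1(0)$.

**Proof:** If $y\ge y_0P$, then $G_y\le G_{y_0P}=G_{y_0}$. Conversely, $G_y\le G_{y_0}$ forces $x\ge x_0$, since $x_k<x_{0k}$ would give $G_y(x_k)\ge k/m>G_{y_0}(x_k)$. Undoing the ranking gives $y\ge y_0P$ for some $P$. By (1), the strict inequality in Definition 1 excludes exactly $\{y_0P\}$. *Q.E.D.*

### *3.2 SSD*

**Definition 4:** $\Delta_2(0)\equiv\{y\in\mathbb R^m\mid y\ge y_0W\text{ for some doubly stochastic }W\}\setminus\{y_0P\}$.

**Theorem 2** (the main theorem; Kuosmanen, 2001, Theorem 3): For all $y,y_0\in\mathbb R^m$,
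$$yD_2y_0\iff y\in\Delta_2(0).$$

**Proof:** The matrix comes from the following claim, in which $z$ need not be ranked.

*Claim. If $x_1\le\dots\le x_m$ and $z'_k\le x'_k$ for $k=1,\dots,m$, then finitely many averaging steps turn $z$ into a vector $\le x$.*

For $m=1$ no step is needed. Let $m>1$, and let $z$ always denote the current vector. Its total $z'_m$ never changes.

(i) By induction, average the first $m-1$ coordinates until $z_i\le x_i$ for all $i<m$. If also $z_m\le x_m$, we are done.

(ii) Otherwise $z_{m-1}\le x_{m-1}\le x_m<z_m$, so one step on the last two coordinates makes $z_m=x_m$.

(iii) We still have $z_i\le x_i$ for $i<m-1$, and $z'_{m-1}=z'_m-x_m\le x'_{m-1}$. So the induction hypothesis applies to the first $m-1$ coordinates again, and this proves the claim.

By (1), the theorem amounts to the equivalence

$$S_y\le S_{y_0}\iff y\ge y_0W\text{ for some doubly stochastic }W.\tag{2}$$

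Suppose $S_y\le S_{y_0}$. For each $k$, the choice $t=x_{0k}$ gives

$$\sum_{i\le k}(t-x_i)\ \le\ S_y(t)\ \le\ S_{y_0}(t)\ =\ \sum_{i\le k}(t-x_{0i}),\tag{3}$$

that is, $x'_{0k}\le x'_k$. Now rank $y_0$ into $x_0$, apply the claim to $z=x_0$, and apply the permutation that takes $x$ to $y$. The result is a vector $\le y$. Each operation multiplies by a doubly stochastic matrix, and the product of these matrices is the required $W$.

Conversely, suppose $y\ge y_0W$. Since $u\mapsto(t-u)_+$ is nonincreasing and convex,

$$S_y(t)\le\sum_j\Big(t-\sum_iy_{0i}W_{ij}\Big)_+\le\sum_{j}\sum_iW_{ij}\,(t-y_{0i})_+=S_{y_0}(t).\tag{4}$$

*Q.E.D.*

The original proof starts from the cumulative sum criterion for SSD and passes through the convex hull of the permutations of $y_0$. Here both descriptions are by-products.

**Corollary:** The following are equivalent: (a) $S_y\le S_{y_0}$; (b) $x'_{0k}\le x'_k$ for all $k$; (c) $y\ge v$ for some convex combination $v$ of permutations of $y_0$.

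**Proof:** Inequality (3) shows that (a) implies (b). Under (b), the matrix $W$ constructed above is a product of convex combinations of permutation matrices. Multiplying out gives (c). Finally, (c) implies (a) by (4). *Q.E.D.*

If $y$ and $y_0$ have equal means, the inequalities $y\ge y_0W$ and $y\ge v$ must be equalities. This recovers the theorems of Hardy, Littlewood, and Pólya and of Rado, without using Birkhoff's theorem.

### *3.3 TSD*

Theorem 4 of Kuosmanen (2001) asserts a similar polyhedral description for TSD. That assertion is false, already in the paper's own example $y_0=(1,4)$. There the proposed set consists, apart from the permutations of $y_0$, of all

$$y\ge(1,4)\,W^0+(2,2)\,W^{12},$$

where $W^0$ and $W^{12}$ are nonnegative matrices whose sum is doubly stochastic.

The choice $W^0=0$, $W^{12}=I$ admits $y=(2,2)$. But $R_y(5)=18>17=R_{y_0}(5)$, so $y$ does not dominate $y_0$ by TSD. The choice $W^0=\operatorname{diag}(1,0)$, $W^{12}=\operatorname{diag}(0,1)$ even admits $(1,2)$, which $y_0$ dominates by FSD.

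One cause is that twice cumulated ranked returns do not characterize TSD (see Ng, 2000). The journal version (Kuosmanen, 2004) characterizes the first and second order sets, and we confine the tests below to these two orders.

## 4. SD Efficiency Tests

Let $J\subseteq\mathbb R^m$ be a set of feasible return series with $y_0\in J$. In Kuosmanen's test statistics, $J$ consists of all portfolios of $y_0$ and $n$ given securities, with or without short sales. The series $y_0$ is FSD (SSD) *efficient* in $J$ if no member of $J$ dominates it by FSD (SSD). The statistics are

$$\theta_1=\sup_{y\in J,\,P}\Big\{\sum_j(y-y_0P)_j\ \Big|\ y\ge y_0P\Big\},$$

$$\theta_2=\sup_{y\in J,\,W}\Big\{\sum_j(y-y_0W)_j-\sum_{i,j}\big|W_{ij}-\tfrac12\big|\ \Big|\ y\ge y_0W\Big\},$$

where $P$ ranges over permutation matrices and $W$ over doubly stochastic matrices. The original linear program expresses each absolute value by two nonnegative slack variables.

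**Theorem 3** (Kuosmanen, 2001, Theorems 5 and 6): Let $y_0\in J$.

(a) The series $y_0$ is FSD efficient in $J$ if and only if $\theta_1=0$.

(b) If $y_0$ has no ties, it is SSD efficient in $J$ if and only if $\theta_2=-m^2/2$.

**Proof:** The pair $(y_0,I)$ is feasible in both problems.

(a) A vector $y\ge y_0P$ is a permutation of $y_0$ exactly when $\sum_j(y-y_0P)_j=0$. Now apply Theorem 1.

(b) Adding $m^2/2$ to the objective turns it into

$$\sum_j(y-y_0W)_j+\sum_{i,j}\min(W_{ij},1-W_{ij}).\tag{5}$$

For a feasible pair this is nonnegative, and it vanishes exactly when $y=y_0W$ and $W$ is a permutation matrix. If $y_0$ is inefficient, Theorem 2 gives a feasible pair with $y\notin\{y_0P\}$, so (5) is positive.

If $y_0$ is efficient, Theorem 2 shows that every feasible pair has $y\in\{y_0P\}$. The totals of $y$ and $y_0W$ then agree, so $y=y_0W$. Expanding the square gives

$$\sum_{i,j}W_{ij}(y_{0i}-y_j)^2=\sum_iy_{0i}^2-\sum_jy_j^2=0.$$

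Thus $W_{ij}>0$ only if $y_{0i}=y_j$. As $y_0$ has no ties, each column of $W$ has a single nonzero entry. So $W$ is a permutation matrix and (5) vanishes. *Q.E.D.*

## 5. Illustrative Example

Take $y_0=(0,6,9)$ and $y=(4,5,7)$, both already ranked. Their cumulative sums satisfy $(0,6,15)\le(4,9,16)$. Table 1 follows the three stages of the claim.

**Table 1: Averaging $(0,6,9)$ until it lies below $(4,5,7)$**

| Stage | Coordinates averaged | $\alpha$ | Resulting $z$ |
|---|---|---|---|
| (i) | 1, 2 | 5/6 | (1, 5, 9) |
| (ii) | 2, 3 | 1/2 | (1, 7, 7) |
| (iii) | 1, 2 | 2/3 | (3, 5, 7) |

Stage (ii) pushes the second coordinate above its target of 5, and stage (iii) repairs it. Tolerating this temporary excess is what spares us the search for a suitable pair. The product of the three steps is

$$W=\frac1{12}\begin{pmatrix}7&4&1\\3&4&5\\2&4&6\end{pmatrix},\qquad y_0W=(3,5,7)\le y.$$

## 6. Concluding remarks

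For equally weighted observations, the SSD dominating set follows from the definition of dominance by two one-line estimates and a three-stage induction. The only comparisons inside the induction are $z_{m-1}\le x_{m-1}\le x_m<z_m$ and $z'_m-x_m\le x'_{m-1}$.

The shorter proof may use more averaging steps than the classical ones. The vector handed to stage (iii) can exceed its target only in coordinate $m-1$, so the recursion simply passes the excess leftwards. Stages (ii) and (iii) therefore take at most $m-1$ steps together, and the whole construction takes at most $m(m-1)/2$. The classical constructions need at most $m-1$ steps, on coordinates that need not be neighbours. This difference does not affect the efficiency tests, which use only the existence of $W$.
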